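\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\LD}{\ensuremath{\mathrm{LD}^{\mu}}}
\newcommand{\LDg}{\ensuremath{\mathrm{LD}^{\mu}_{\infty}}}
\newcommand{\LC}{\ensuremath{\mathrm{LD}^{\downarrow}}}
\newcommand{\LCg}{\ensuremath{\mathrm{LD}^{\downarrow}_{\infty}}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathbb H}
\newcommand{\imp}{\supset}
\newcommand{\dn}{{\downarrow}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\ind}{\stackrel{\mu}{=}}
\newcommand{\Lr}[1]{\ensuremath{{#1}\mathcal L}}
\newcommand{\Rr}[1]{\ensuremath{{#1}\mathcal R}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dep}[1]{\langle #1\rangle}
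\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\s}[1]{\mathsf{#1}}

\title{Internal Stratification for a\\ Logic of Definitions with Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logics of definitions are kept consistent by a stratification condition
that is checked outside the logic. Under such a condition, Guermond and
Nadathur proved that their logic \LD{} is consistent and that its
infinitary ground version admits cut. We move the check inside the logic.
To introduce a defined atom on the right, one must also derive a
certificate that the atom is well defined. Certificates may use induction
and the truth values of atoms already certified. We prove that the
resulting calculus admits cut, both with eigenvariables and in ground
form, with no stratification assumption. We require throughout that
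induction substitutes the invariant only for positive occurrences of a
predicate. For the original calculus, consistency and ground cut
admissibility follow whenever every ground atom has a certificate. This
condition is strictly weaker than ground stratification and permits an
atom to occur negatively in its own body. If every open atom has a
certificate, then \LD{} itself admits cut. The calculus with certificates
also supports an inductive-recursive universe whose clauses make \LD{}
inconsistent. The proofs are semantic, and they do not treat co-induction
or generic quantification.
\end{abstract}

\section{Introduction}

In a logic of definitions, an atomic formula receives its meaning from a
set of clauses, which the sequent calculus can unfold on either side of a
sequent. This line of work runs from McDowell and Miller~\cite{MM00} to the
logic $\mathcal G$ of the Abella prover~\cite{GMN11}. Since the clause
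$p\dfn p\imp\bot$ leads to a contradiction, these logics accept only
stratified definitions: whatever stands to the left of an implication in a
body must belong to a lower stratum than the head.

At first the strata were sets of predicates. Tiu~\cite{Tiu12} allowed them
to be sets of ground atoms, which accommodates logical relations defined by
recursion on simple types. Guermond and Nadathur~\cite{GN25} combined this
\emph{ground stratification} with inductive predicates stratified by name.
Their main theorem is that cut is admissible in the ground version \LDg{}
of their logic \LD, and it implies that \LD{} is consistent. They ask for a
non-ground calculus close to \LD{} that has cut elimination. Later work
adds generic quantification~\cite{Gue26} and proposes an induction rule for
ground stratified inductive definitions~\cite{GN26}.

All these results assume at least ground stratification, which counts every
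instance of a quantified body as a dependency. A step-indexed relation at
index $n$, with a body of the form $\forall j.\,j<n\imp\cdots$, is thus
taken to depend on itself and is rejected. Logical relations for dependent
types pose a harder problem, because the order that justifies them is
generated together with the relation.

We replace the external condition by a proof obligation. The calculus \LC{}
has a formula $\dn A$ that asserts that the atom $A$ is well defined, and it
requires a derivation of $\dn A$ before $A$ is introduced on the right. We
assume that induction replaces only positive occurrences of a predicate by
the invariant, and we prove the following.
\begin{enumerate}
\item For every definition, stratified or not, cut is admissible in \LC{}
and in its ground version \LCg{} (Theorem~\ref{thm:cut}). This provides a
non-ground calculus of the kind requested in~\cite{GN25}.
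\item If \LCg{} derives $\dn A$ for every ground atom $A$, then \LDg{}
admits cut and \LD{} is consistent (Theorem~\ref{thm:main}). The hypothesis
is strictly weaker than that of~\cite{GN25}. It allows cycles through an
odd number of negations, and it does not require inductive predicates to be
stratified by name.
\item If \LC{} derives $\dn A$ for every open atom $A$, then the non-ground
calculus \LD{} admits cut (also Theorem~\ref{thm:main}). This covers
guarded recursion along the accessible part of a stratified relation.
\end{enumerate}

Section~\ref{sec:logic} presents the calculi. Section~\ref{sec:strat}
relates certificates to stratification, and Section~\ref{sec:apps} gives
applications. The theorems are proved in Section~\ref{sec:proof}.
Section~\ref{sec:concl} discusses the origins of the ideas we use and the
limits of the results.

\section{A Logic with Definitions, Induction and Certificates}
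\label{sec:logic}

\subsection{Syntax and Logical Rules}

We use the syntax of~\cite{GN25}. Terms are simply typed $\lambda$-terms
modulo $\alpha\beta\eta$. A type is first-order if it does not contain the
type $o$ of formulas. Eigenvariables and quantified variables have
first-order types. Nonlogical constants either have first-order types or
are predicates with first-order arguments. A substitution
$\theta:\Y\to\X$ assigns terms over the variable context $\Y$ to the
variables of $\X$, and $\theta f$ denotes $\theta$ followed by $f$. We
identify a list of arguments $\vec t$ with the substitution
$[\vec t/\vec x]$. An occurrence in a formula is \emph{positive} if it lies
in the antecedents of an even number of implications, and \emph{negative}
otherwise.

Sequents have the form $\X;\Gamma\vdash C$. The \emph{core rules} are the
intuitionistic rules for $\top,\bot,\wedge,\vee,\imp,\forall,\exists$,
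together with weakening, contraction, the axiom on atoms, and cut. The
multicut of~\cite{GN25} amounts to a sequence of cuts. We use weakening and
contraction silently. Derivations are well-founded trees and may branch
infinitely.

\subsection{Fixed-Point and Inductive Definitions}

A definition $\D$ divides the predicates into two kinds. A
\emph{fixed-point} predicate has a set of clauses $H\dfn_\X B$, where the
head $H$ is a higher-order pattern in which all variables of $\X$ occur.
Equality at each type is the fixed-point predicate with the one clause
$(X=X)\dfn\top$. An \emph{inductive} predicate $p$ has a single clause
$p\,\vec x\ind O_p\,p\,\vec x$, where $O_p$ is a closed operator. A finite
list of inductive clauses $p\,\vec t_k\ind_{\X_k}B_k$, with heads as above,
abbreviates the single clause with body
$\bigvee_k\exists\X_k.(\vec x=\vec t_k\wedge B_k)$. By the \emph{original
clauses} we mean the clauses before this translation.

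In place of stratification, we assume throughout the paper that
\begin{equation}\tag{Pos}
\text{the variable $Q$ occurs only positively in $O_p\,Q\,\vec x$.}
\end{equation}
The operator may also mention $p$ itself, in any position. Induction leaves
those occurrences alone. Every definition accepted in~\cite{GN25} satisfies
(Pos).\footnote{The levels of~\cite{GN25} do not register occurrences under
a quantifier whose type has no ground terms. Such occurrences may be
exempted from (Pos) in our results on the ground calculi, and hence in
Theorem~\ref{thm:main}(1). The proofs use (Pos) only for
inequality~(\ref{eq:pos}), and in the ground model such a quantified
formula has a constant value.}

The calculus \LD{} consists of the core rules and the following ones.
\begin{gather*}
\frac{\{\,\Z;\Gamma\theta,B\rho\vdash C\theta \mid
  H\dfn_\X B\in\D,\ \theta:\Z\to\Y,\ \rho:\Z\to\X,\ A\theta=H\rho\,\}}
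 {\Y;\Gamma,A\vdash C}\ \Lr\Delta\\[1ex]
\frac{\vec x;O_p\,S\,\vec x\vdash S\,\vec x\qquad
      \Y;\Gamma,S\,\vec t\vdash C}
 {\Y;\Gamma,p\,\vec t\vdash C}\ \Lr\mu
\qquad\qquad
\frac{\Y;\Gamma\vdash B\rho}{\Y;\Gamma\vdash H\rho}\ \Rr{\mathrm{def}}
\end{gather*}
Here $A$ is a fixed-point atom, $p$ is inductive and $S$ is closed. In
\Rr{\mathrm{def}}, $H$ and $B$ are the head and body of a clause of either
kind, so this rule combines \Rr\Delta{} and \Rr\mu{} of~\cite{GN25}. That
paper takes the least possible $\Z$ in \Lr\Delta. The two forms are
equivalent, with or without cut, because unused eigenvariables can be added
to a derivation.

\subsection{Certificates}

We call equality \emph{basic} and the other predicates of $\D$
\emph{proper}. For each proper $p$ we add a predicate $\dn p$ of the same
type, and for $A=p\,\vec t$ we write $\dn A$ for $\dn p\,\vec t$. The new
predicates do not occur in $\D$, and the three rules above do not apply to
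them. Formulas and sequents of the original language are called
\emph{plain}.

A \emph{family} $S$ assigns to each proper $p$ a closed term $S_p$ of the
type of $p$. We write $S(p\,\vec t\,)$ for $S_p\,\vec t$. Thus $\dn$ is a
family, and so is the pointwise disjunction $S\vee\dn$. For a plain formula
$F$ and families $P,N,G$, define the formula $F\dep{P,N,G}$ as follows.
\begin{align*}
F\dep{P,N,G}&=\top\qquad\text{if $F$ is $\top$, $\bot$ or a basic atom}\\
A\dep{P,N,G}&=P(A)\qquad\text{if $A$ is a proper atom}\\
(\forall x.F)\dep{P,N,G}&=(\exists x.F)\dep{P,N,G}=\forall x.\,F\dep{P,N,G}\\
(F\vee F')\dep{P,N,G}&=F\dep{P,N,G}\wedge F'\dep{P,N,G}\\
(F\wedge F')\dep{P,N,G}&=\bigl(F\dep{P,N,G}\wedge F'\dep{P,N,G}\bigr)\vee
   \bigl(F\dep{G,G,G}\wedge(F\imp F'\dep{P,N,G})\bigr)\\
(F\imp F')\dep{P,N,G}&=\bigl(F\dep{N,P,G}\wedge F'\dep{P,N,G}\bigr)\vee
   \bigl(F\dep{G,G,G}\wedge(F\imp F'\dep{P,N,G})\bigr)
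\end{align*}
This formula says that the atoms that $F$ consults positively satisfy $P$
and that those it consults negatively satisfy $N$. The second disjunct in
the last two lines uses $F$ as a \emph{guard}: if $F$ consults only atoms
satisfying $G$, then $F'$ needs attention only when $F$ is true. We
abbreviate $F\dep{\dn,\dn,\dn}$ by $F\dep\dn$.

The calculus \LC{} is obtained from \LD{} by giving \Rr{\mathrm{def}} the
additional premise $\Y;\Gamma\vdash\dn H\rho$ when $H$ is proper, and by
adding two rules:
\[
\frac{\Y;\Gamma\vdash A\qquad\Y;\Gamma,A\vdash C}
     {\Y;\Gamma,\dn A\vdash C}\ \Lr\dn
\qquad\qquad
\frac{\mathrm{Layer}(S^0,S^1)\qquad\Y;\Gamma\vdash S^0(A)}
     {\Y;\Gamma\vdash\dn A}\ \Rr\dn
\]
Here $S^0$ and $S^1$ are families, and $\mathrm{Layer}(S^0,S^1)$ stands for
the premises
\[
\vec x;\ S^0_p\,\vec x,\ S^1_p\,\vec x\vdash\bot
\qquad\text{and}\qquad
\X;\ S^i(H)\vdash B\dep{S^i\vee\dn,\ S^{1-i}\vee\dn,\ \dn},
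\]
for all proper $p$, all $i\in\{0,1\}$, and all clauses over $\X$ with
proper head $H$ and body $B$. Families and invariants may mention $\dn$.

The rule \Rr\dn{} certifies a layer of atoms that is divided into two
sides. Apart from atoms already certified, an atom of the layer may consult
its own side positively and the other side negatively. When $S^1$ is
constantly $\bot$, the layer is an ordinary stratum. The rule \Lr\dn{} says
that an atom assumed to be well defined may serve as a lemma. Case analysis
and induction need no certificate.

\subsection{The Ground Logics}

The calculi \LDg{} and \LCg{} derive sequents without eigenvariables. In
\Lr\Delta{} we take $\Z=\emptyset$. Any other premise that has
eigenvariables of its own is replaced by all its ground instances. This
concerns \Rr\forall, \Lr\exists, \Lr\mu{} and \Rr\dn.

Strata need not be definable by formulas, so \LCg{} has one more feature.
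For every set $U$ of ground proper atoms and every proper $p$, it has a
\emph{set predicate} $U_p$ with the clauses $U_p\,\vec t\dfn\top$ for
$p\,\vec t\in U$. Set predicates count as basic fixed-point predicates.
They are not plain, and they may not occur in the invariants of \Lr\mu.

\begin{lemma}[Substitution and grounding]\label{lem:subst}
In \LD{} and \LC, both derivability and cut-free derivability are closed
under substitution. Every ground instance of a sequent derivable in \LD{}
(in \LC) is derivable in \LDg{} (in \LCg).
\end{lemma}
\begin{proof}
Both claims follow by induction on the derivation. The premises of
\Lr\Delta{} for an instance of its conclusion are among the premises
already present. For \Rr\forall{} and \Lr\exists, extend the substitution
by a fresh variable for the first claim, and by each ground term for the
second. The first premise of \Lr\mu{} and the Layer premises are kept for
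the first claim, and are instantiated in all ground ways for the second.
The other cases are immediate.
\end{proof}

\section{Stratification and Certifiability}\label{sec:strat}

\begin{definition}
A definition is \emph{ground certifiable} if \LCg{} derives $\vdash\dn A$
for every ground proper atom $A$. It is \emph{uniformly certifiable} if
\LC{} derives $\vec x;\cdot\vdash\dn p\,\vec x$ for every proper $p$.
\end{definition}

For $p\dfn p\imp\bot$, both sides of a layer cannot contain $p$, so a
certificate for $p$ presupposes another one. Certificates do not make (Pos)
unnecessary, however. The clause
$\s{odd}\,(\s s\,X)\ind\s{odd}\,X\imp\bot$ is ground stratified, yet it is
inconsistent if induction replaces the negative occurrence~\cite{GN25}. We
accept this clause when that occurrence is made part of the operator.

Recall that ground stratification assigns ordinal levels to ground atoms
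and extends them to formulas by taking suprema, adding one for the
antecedent of an implication. In each ground instance of a clause, the
level of the body must not exceed that of the head. By the \emph{atoms of}
a ground formula we mean the occurrences of proper atoms obtained by
instantiating its quantifiers with ground terms in all ways.

\begin{proposition}\label{prop:strat}
Suppose that each ground proper atom has an ordinal rank and a side in
$\{0,1\}$. Suppose that for each ground instance of an original clause,
with proper head $H$ and body $B$, every atom of $B$ either has lower rank
than $H$, or has the same rank and is on the side of $H$ exactly when it
occurs positively. Then $\D$ is ground certifiable. In particular, every
ground stratified definition is ground certifiable.
\end{proposition}
\begin{proof}
We certify the atoms of rank $\alpha$ by induction on $\alpha$. Let $S^i$
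be the family of set predicates for the atoms of rank $\alpha$ on side $i$.
If $A$ is not such an atom, then \Lr\Delta{} derives any sequent with the
assumption $S^i(A)$. This gives the disjointness premises, and the clause
premises whose head is not in the set.

For the remaining premises we derive $B\dep{S^i\vee\dn,S^{1-i}\vee\dn,\dn}$
by right rules. We always choose the first disjunct, except that we use the
equations $\vec x=\vec t_k$ in the translation of inductive clauses as
guards. A false ground equation is refuted by \Lr\Delta. Thus we enter only
bodies of instances of original clauses with head $H$. The goals that
remain are $S^i(A)\vee\dn A$ for positive atoms $A$ and
$S^{1-i}(A)\vee\dn A$ for negative ones. The left disjunct is derivable if
$A$ has rank $\alpha$, and the right one if it has lower rank. Now \Rr\dn{}
certifies side $0$, and exchanging the families certifies side $1$.

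For a ground stratified definition, take levels as ranks and put all atoms
on side $0$.
\end{proof}

The next lemma supplies the certificates used in the applications. Call a
predicate \emph{simple} if it belongs to a set of proper predicates that is
closed under occurrence in bodies (equality aside) and is stratified by
name. The latter means that each has an ordinal level, and that predicates
in a body have at most the level of the head, and a lower level if they
occur negatively.

\begin{lemma}\label{lem:fold}
The following sequents are derivable in \LC.
\begin{enumerate}
\item $\vec x;\cdot\vdash\dn p\,\vec x$, if $p$ is simple.
\item $\X;B\dep\dn\vdash\dn H$, for an original clause over $\X$ with body
$B$ whose proper head $H$ has no common instance with the head of another
original clause.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts we use \Rr\dn, and all components of $S^0,S^1$ that we do not
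specify are constantly $\bot$. For (1), use induction on the level, let
$S^0_p$ be constantly $\top$ for the predicates of that level, and choose
first disjuncts. For (2), let $H=p\,\vec t$ and
$S^0_p=\lambda\vec x.\exists\X.(\vec x=\vec t\wedge B\dep\dn)$. If $p$ is
inductive, use the equations in its translated body as guards. Case
analysis on the equations disposes of the other clauses. An instance of the
pattern $H$ determines the substitution for $\X$. So it remains to derive
instances of $B\dep{S^0\vee\dn,S^1\vee\dn,\dn}$ from the same instances of
$B\dep\dn$. This is possible because the three families never occur in an
antecedent in $B\dep{P,N,G}$.
\end{proof}

\section{Applications for Certified Definitions}\label{sec:apps}

\paragraph{Step indexing.}
Let the numerals be the only ground terms of type $\s{nat}$, and let
$\s{lt}\ \s z\,(\s s\,N)\dfn\top$ and
$\s{lt}\,(\s s\,J)\,(\s s\,N)\dfn\s{lt}\,J\,N$. Let $\s{eval}$ be a simple
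predicate for the evaluation of $\lambda$-terms. A step-indexed
relation~\cite{AM01} for a type isomorphic to its own function space is
\[
\s{val}\,N\,M\dfn\exists f.\ M=\s{lam}\,f\ \wedge\
 \forall j,v,u.\ \s{lt}\,j\,N\imp\bigl(\s{val}\,j\,v\imp
 (\s{eval}\,(f\,v)\,u\imp\s{val}\,j\,u)\bigr).
\]
Taking $j=n$ and $v=m$ shows that each ground atom $\s{val}\,n\,m$ occurs
negatively in its own body. The definition is therefore not ground
stratified, and it also fails the hypothesis of
Proposition~\ref{prop:strat}.

It is nevertheless ground certifiable. We argue by induction on the numeral
$n$, using Lemmas~\ref{lem:subst} and~\ref{lem:fold} with $\s{lt}\,j\,n$ as
a guard. For $j\ge n$ the guard is refuted by \Lr\Delta. For $j<n$ the
atoms $\s{val}\,j\,v$ and $\s{val}\,j\,u$ already have certificates. Hence
ground certifiability is strictly weaker than ground stratification.

\paragraph{Recursion along a relation.}
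Let $r$ be a simple binary predicate, not necessarily well founded, and
consider
\[
\s{acc}\,X\ind\forall z.\,r\,z\,X\imp\s{acc}\,z,
\qquad\qquad q\,X\,Y\dfn\s{acc}\,X\wedge F.
\]
Suppose that all proper predicates other than $q$ are simple. Suppose also
that each atom $q\,t\,u$ in $F$, of either polarity, lies in the right
operand of a subformula $r\,t\,X\imp F'$ or $r\,t\,X\wedge F'$, where $F'$
binds no variable of $t$. Then the definition is uniformly certifiable.

To see this, put $K\,x=\forall y.\dn q\,x\,y$ and
$K'x=\forall z.\,r\,z\,x\imp K\,z$. Lemma~\ref{lem:fold}, with $\s{acc}\,x$
and the atoms $r\,t\,x$ as guards, gives $\s{acc}\,x\imp K'x\vdash K\,x$.
In particular $K'x\vdash K\,x$, which makes $K'$ an invariant for
$\s{acc}$. So \Lr\mu{} gives $\s{acc}\,x\vdash K'x$, and $\vdash K\,x$
follows. One instance is $\s{val}$ with the conjunct $\s{acc}\,N$ added and
$r=\s{lt}$.

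\paragraph{A universe of dependent types.}
Let $\s{sn}$ be simple. The following clauses define the semantic types of
an untyped language together with their elements.
\begin{align*}
\s{univ}\ \s{unit}&\ind\top\\
\s{univ}\,(\s{pi}\,A\,B)&\ind\s{univ}\,A\wedge
   \forall x.\,\s{el}\,A\,x\imp\s{univ}\,(B\,x)\\
\s{univ}\,(\s{app}\,(\s{lam}\,F)\,N)&\ind\s{univ}\,(F\,N)\\[.5ex]
\s{el}\ \s{unit}\ M&\dfn\s{sn}\,M\\
\s{el}\,(\s{pi}\,A\,B)\,M&\dfn
   \forall x.\,\s{el}\,A\,x\imp\s{el}\,(B\,x)\,(\s{app}\,M\,x)\\
\s{el}\,(\s{app}\,(\s{lam}\,F)\,N)\,M&\dfn\s{el}\,(F\,N)\,M
\end{align*}
These clauses make \LD{} inconsistent. Let $\s{void}$ be a further
constant, let
$\omega=\s{lam}\,(\lambda y.\,\s{pi}\,(\s{app}\,y\,y)\,(\lambda x.\s{void}))$,
and let $\Omega=\s{app}\,\omega\,\omega$. Then $\s{el}\,\Omega\,m$ is
provably equivalent to $\forall x.\,\s{el}\,\Omega\,x\imp\bot$ for every
$m$, which is contradictory.

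In \LC{} the clauses behave as intended. Put
$K\,a=\dn\s{univ}\,a\wedge\forall m.\dn\s{el}\,a\,m$.
Lemma~\ref{lem:fold}, with $\s{el}\,a\,x$ as a guard, gives
\begin{gather*}
\vdash K\,\s{unit},\qquad\qquad
K(f\,n)\vdash K(\s{app}\,(\s{lam}\,f)\,n),\\
K\,a,\ \forall x.\,\s{el}\,a\,x\imp K(b\,x)\ \vdash\ K(\s{pi}\,a\,b).
\end{gather*}
Thus $K$ is an invariant, and $\s{univ}\,a\vdash K\,a$. Combining this with
the three sequents, we can introduce $\s{univ}$ by each of its clauses with
no side condition. We can also use the clauses for $\s{el}\,a$ in both
directions under the assumption $\s{univ}\,a$. Together with \Lr\mu{} for
$\s{univ}$, these are the principles of an inductive-recursive
definition~\cite{Dyb00}. Theorem~\ref{thm:cut} shows that they are
consistent.

\section{Proving Cut Admissibility and Consistency}\label{sec:proof}

We build Heyting algebras from cut-free derivability, following
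Okada~\cite{Oka02}. Each predicate has an interval of permitted values, and
a sequent that holds under permitted values has a cut-free derivation. The
main task is to find permitted values that validate all the rules. We
obtain them by extending a partial solution of $\D$ together with its
domain. Finally we remove the certificates. Until
Section~\ref{sec:erase}, we fix one of \LC{} and \LCg{} and write
$\vdash_0$ for cut-free derivability in it.

\subsection{Algebras of Cut-Free Derivability}

A \emph{world} $w=(\Y;\Gamma)$ consists of a variable context and a finite
set of formulas over it. In the ground case we require $\Y=\emptyset$. We
write $w+F$ for $(\Y;\Gamma\cup\{F\})$, and $F\in w$ for $F\in\Gamma$. An
\emph{arrow} $f:(\Y';\Gamma')\to(\Y;\Gamma)$ is a substitution
$f:\Y'\to\Y$ with $\Gamma f\subseteq\Gamma'$. By Lemma~\ref{lem:subst}, if
$f:w'\to w$ and $w\vdash_0C$, then $w'\vdash_0Cf$.

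For any variable context $\X$, a \emph{point over $\X$} is a pair
$(w,\theta)$, where $\theta$ assigns terms over $w$ to the variables of
$\X$. A set $R$ of points is \emph{stable} if $(w,\theta)\in R$ and
$f:w'\to w$ imply $(w',\theta f)\in R$. The stable sets form a complete
Heyting algebra, in which
\[
R\Rightarrow R'=\{(w,\theta)\mid\text{for all }f:w'\to w,\
 (w',\theta f)\in R\text{ implies }(w',\theta f)\in R'\}.
\]
Say that a formula $C$ over $w$ \emph{follows from $R$ at $(w,\theta)$} if
$w'\vdash_0Cf$ for every $f:w'\to w$ with $(w',\theta f)\in R$. For stable
$R$, define the stable set
\[
jR=\{(w,\theta)\mid\text{for all }f:w'\to w,\text{ if $C$ follows from $R$
at $(w',\theta f)$ then }w'\vdash_0C\}.
\]
The map $j$ is monotone, and identity arrows show that $R\subseteq jR$. A
formula that follows from $R$ at a point also follows from $jR$ there, so
$jjR=jR$. At the points of a stable set $R'$, following from $R$ is the
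same as following from $R'\cap R$. Hence
\begin{equation}\label{eq:nucleus}
R'\cap jR\subseteq j(R'\cap R).
\end{equation}
Thus $j$ is a nucleus. Its fixed points, the \emph{closed} sets, therefore
form a complete Heyting algebra $\HH(\X)$ with the same meets and
implication, and with joins $j(\bigcup_kR_k)$~\cite[II.2]{Joh82}.

For $\sigma:\X'\to\X$, put
$\sigma^*R=\{(w,\theta)\mid(w,\sigma\theta)\in R\}$. Directly from the
definitions, $\sigma^*$ commutes with unions, intersections, $\Rightarrow$
and $j$. On closed sets it has the left adjoint
$\sigma_!R=j\{(w,\sigma\theta)\mid(w,\theta)\in R\}$. Because $\sigma^*$
preserves $\Rightarrow$, we have the Frobenius law
\begin{equation}\label{eq:frob}
R'\wedge\sigma_!R=\sigma_!(\sigma^*R'\wedge R).
\end{equation}
The map $\HH(\X)\to\HH(\X,x)$ that adds an unused variable has the left and
right adjoints
\begin{align*}
\exists x.R&=j\{(w,\theta)\mid(w,(\theta,t/x))\in R
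   \text{ for some $t$ over }w\},\\
\forall x.R&=\{(w,\theta)\mid(w',(\theta f,t/x))\in R
   \text{ for all $f:w'\to w$ and all $t$ over }w'\}.
\end{align*}
The second set is closed because the adjunction already holds for stable
sets and adding a variable commutes with $j$. Both operations commute with
substitution.

Give each predicate $q$ a value $R_q\in\HH(\vec x)$, where $\vec x$ lists
its arguments. Then each formula $F$ over $\X$ has a value
$\sem F\in\HH(\X)$, computed from $\sem{q\,\vec t\,}=\vec t^{\,*}R_q$ by the
operations above, and $\sem{F\sigma}=\sigma^*\sem F$. A sequent
$\X;\Gamma\vdash C$ \emph{holds} if $\sem\Gamma\le\sem C$, where
$\sem\Gamma$ is the meet of the values of its members. By the Heyting laws
and the adjunctions, the core rules, including cut, are sound. In the
ground case every point carries a ground substitution, so a sequent holds
exactly when all its ground instances do. This lets us treat a family of
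ground premises as the single open premise that it replaces.

For $F$ over $\X$, define
\[
\lo(F)=j\{(w,\theta)\mid F\theta\in w\},\qquad\qquad
\hi(F)=\{(w,\theta)\mid w\vdash_0F\theta\}.
\]
The set $\hi(F)$ is closed, since $F\theta$ follows from it at
$(w,\theta)$. Both operations commute with substitution. The axiom gives
$\lo(A)\le\hi(A)$ for atoms $A$. From (\ref{eq:nucleus}) and stability we
obtain a criterion for closed $R$ and $R'$:
\begin{quote}
($\dagger$) To prove $\lo(F)\wedge R'\le R$, it suffices to show
$w\vdash_0C$ whenever $(w,\theta)\in R'$, $F\theta\in w$, and $C$ follows
from $R$ at $(w,\theta)$.
\end{quote}

\begin{lemma}[Interval lemma]\label{lem:interval}
Evaluate $F$ by giving each occurrence of a predicate $q$ a value between
$\lo(q\,\vec x)$ and $\hi(q\,\vec x)$. Different occurrences may receive
different values. Then $\lo(F)\le\sem F\le\hi(F)$.
\end{lemma}
\begin{proof}
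We use induction on $F$. Atoms follow by substitution, $\top$ by \Rr\top,
and $\bot$ by ($\dagger$) and \Lr\bot. For an immediate subformula $G$, the
induction hypothesis gives $(w+G\theta,\theta)\in\sem G$ for all $w$ and
$\theta$.

\emph{Upper bounds.} For $\wedge$, $\vee$ and $\exists$, use the right
rules and the fact that $\hi(F)$ is closed. If
$(w,\theta)\in\sem{G\imp G'}$, then
$(w+G\theta,\theta)\in\sem{G'}\le\hi(G')$, and \Rr\imp{} applies. If
$(w,\theta)\in\sem{\forall x.G}$, instantiate $x$ with a fresh eigenvariable
added to $w$, or in the ground case with each ground term, and apply
\Rr\forall.

\emph{Lower bounds.} We use ($\dagger$) and its notation. For
$G_1\wedge G_2$, the world $w+G_1\theta+G_2\theta$ gives a point of
$\sem F$, so it derives $C$, and \Lr\wedge{} applies. For $G_1\vee G_2$ the
same is true of each $w+G_i\theta$, and \Lr\vee{} applies. For
$\exists x.G$ it is true of the world of each premise of \Lr\exists. For
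$G\imp G'$ we must show $\lo(F)\wedge\sem G\le\sem{G'}$. Here
$w\vdash_0G\theta$ and $w+G'\theta\vdash_0C$, so \Lr\imp{} applies. For
$\forall x.G$, adjunction reduces the claim to $\lo(F)\le\sem G$ over
$\X,x$. Here $w+G\theta\vdash_0C$, and \Lr\forall{} applies with the term
$x\theta$.
\end{proof}

\begin{lemma}[Clause lemma]\label{lem:clause}
Let the clauses of $p$ have heads $p\,\vec t_k$ and bodies $B_k$. Let
$\lo(B_k)\le R_k\le\hi(B_k)$, and put $R=\bigvee_k(\vec t_k)_!R_k$.
\begin{enumerate}
\item If $p$ is proper, then $\hi(\dn p\,\vec x)\wedge R\le\hi(p\,\vec x)$.
If $p$ is basic, then $R\le\hi(p\,\vec x)$.
\item If $p$ is a fixed-point predicate, then $\lo(p\,\vec x)\le R$.
\item If $p$ is proper, then
$\lo(\dn p\,\vec x)\wedge\hi(p\,\vec x)\le\lo(p\,\vec x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:frob}) and adjunction, (1) reduces to
$\hi(\dn p\,\vec t_k)\wedge\hi(B_k)\le\hi(p\,\vec t_k)$, without the first
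term if $p$ is basic. This is the rule \Rr{\mathrm{def}}.

For (2), use ($\dagger$). Let $w=(\Y;\Gamma)$ contain $p\,\vec u$, and let
$C$ follow from $R$ at $(w,\vec u)$. A premise of \Lr\Delta{} has the form
$w'\vdash C\theta$, where $w'=(\Z;\Gamma\theta,B_k\rho)$ and
$\vec u\theta=\vec t_k\rho$. We have $(w',\rho)\in R_k$, so
$(w',\vec u\theta)\in R$. Since $\theta$ is an arrow $w'\to w$, it follows
that $w'\vdash_0C\theta$. Hence $w\vdash_0C$.

For (3), use ($\dagger$) again. We have $\dn A\in w$, $w\vdash_0A$ and
$w+A\vdash_0C$, so \Lr\dn{} applies.
\end{proof}

From now on, each basic predicate has the value $\bigvee_k(\vec t_k)_!1$.
By Lemma~\ref{lem:clause}, this value lies in its interval.

\subsection{Solving the Definition}

Let $V=\prod_p\HH(\vec x)$, with one factor for each proper predicate. This
is a complete Heyting algebra. Let $\ell,h,\ell^\dn,h^\dn\in V$ have the
components $\lo(p\,\vec x)$, $\hi(p\,\vec x)$, $\lo(\dn p\,\vec x)$ and
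$\hi(\dn p\,\vec x)$, respectively. Write $a\equiv_db$ for
$a\wedge d=b\wedge d$. If this holds for each of several elements $d$, it
holds for their join.

For plain $F$, let $\sem F(a,b)$ be its value when positive occurrences of
proper predicates are read in $a\in V$ and negative ones in $b\in V$.
Define
\[
T(a,b)_p=\bigvee_k(\vec t_k)_!\,\sem{B_k}(a,b),
\]
where the join is over the clauses of $p$. The map $T$ is monotone in $a$
and antitone in $b$. Lemmas~\ref{lem:interval} and~\ref{lem:clause} give,
for $a,b\in[\ell,h]$,
\begin{equation}\label{eq:bounds}
h^\dn\wedge T(a,b)\le h,\qquad \ell^\dn\wedge h\le\ell,\qquad
\ell_p\le T(a,b)_p\ \text{ for fixed-point }p.
\end{equation}
For inductive $p$, let $O_p(u,s)$ be the value of $O_p\,Q\,\vec x$ when $Q$
has the value $s$ and the proper predicates are read in $u$. By (Pos),
\begin{equation}\label{eq:pos}
c\le u\ \text{ and }\ c_p\le s\qquad\text{imply}\qquad
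T(c,u)_p\le O_p(u,s).
\end{equation}
Finally, let $\sem{F\dep{e,e',d}}_v$ be the value of $F\dep{P,N,G}$ when the
three families have the values $e,e',d$ and the guards are read in $v$.

\begin{lemma}[Locality lemma]\label{lem:local}
Suppose that each of $a,b,a',b'$ is $\equiv_d v$, that $e\wedge a\le a'$,
and that $e'\wedge b'\le b$. Then for every plain $F$,
\[
\sem{F\dep{e,e',d}}_v\wedge\sem F(a,b)\le\sem F(a',b').
\]
\end{lemma}
\begin{proof}
We use induction on $F$, for all $a,b,a',b',e,e'$ at once. For a proper
atom the claim is an instance of $e\wedge a\le a'$. It is trivial for
$\top$, $\bot$ and basic atoms. For $\vee$, $\forall$ and $\exists$ it
follows from the induction hypothesis by distributivity, adjunction and
(\ref{eq:frob}), respectively.

For $F\imp F'$, recall that
$\sem{F\imp F'}(a,b)=\sem F(b,a)\Rightarrow\sem{F'}(a,b)$. We reason below
the meet of this element, $\sem F(b',a')$, and one of the two disjuncts,
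and we must obtain $\sem{F'}(a',b')$. By the induction hypothesis for $F'$,
it suffices to obtain $\sem F(b,a)$ and $\sem{F'\dep{e,e',d}}_v$. The first
disjunct contains the latter. It yields the former by the induction
hypothesis for $F$, with $e,e'$ exchanged and applied from $(b',a')$ to
$(b,a)$. For the second disjunct, apply the induction hypothesis for $F$
with $e=e'=d$. It shows that below $\sem{F\dep{d,d,d}}_v$ the value
$\sem F(y,z)$ is the same for all $y,z\equiv_dv$. So we have $\sem F(b,a)$
and also the guard $\sem F(v,v)$, which yields $\sem{F'\dep{e,e',d}}_v$.

For $F\wedge F'$, the first disjunct is handled by the two induction
hypotheses. Under the second, $\sem F(a,b)$ gives $\sem F(a',b')$ and the
guard $\sem F(v,v)$ as before. The induction hypothesis for $F'$ then
applies.
\end{proof}

For $d,v\in V$, let $I(d,v)=\{a\in[\ell,h]\mid a\equiv_dv\}$. A stage is a
solution on the domain $d$ that remains a solution however the values
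outside $d$ are chosen.

\begin{definition}
A \emph{stage} is a pair $(d,v)\in V^2$ such that:
\begin{enumerate}
\item[(S1)] $\ell^\dn\le d\le h^\dn$, $\ \ell\le v\le h$, and
$v\le\ell\vee d$;
\item[(S2)] $\ell\vee T(a,b)\equiv_dv$ for all $a,b\in I(d,v)$;
\item[(S3)] if $p$ is inductive, $u\in I(d,v)$ and
$\ell_p\vee O_p(u,s)\le s$, then $v_p\le s$.
\end{enumerate}
The stage \emph{supports} $(e_0,e_1)\in V^2$ if $e_0\wedge e_1=0$,
$e_0\vee e_1\le h^\dn$, and
\[
\vec t^{\,*}(e_i)_p\le\sem{B\dep{e_i\vee d,\ e_{1-i}\vee d,\ d}}_v
\]
for $i=0,1$ and every clause with proper head $p\,\vec t$ and body $B$.
\end{definition}

By (S1) we have $v=\ell\vee(d\wedge v)$. So $I(d,v)$ is the interval
$[v,\,h\wedge(d\Rightarrow v)]$, which is a complete lattice. By (S2),
\begin{equation}\label{eq:stage}
d\wedge T(a,b)\le v\le\ell\vee T(a,b)\qquad\text{for }a,b\in I(d,v).
\end{equation}
Suppose that the stage supports $(e_0,e_1)$ and that
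$a,b,a',b'\in I(d,v)$. Applying Lemma~\ref{lem:local} to each body and
using (\ref{eq:frob}), we find that
\begin{equation}\label{eq:local}
e_i\wedge a\le a'\ \text{ and }\ e_{1-i}\wedge b'\le b
\qquad\text{imply}\qquad e_i\wedge T(a,b)\le T(a',b').
\end{equation}

\begin{lemma}[Solution lemma]\label{lem:solve}
There is a stage $(d,v)$ such that $e_0\vee e_1\le d$ for every pair
$(e_0,e_1)$ that it supports.
\end{lemma}
\begin{proof}
Put $(d,v)\sqsubseteq(d',v')$ if $d\le d'$ and $v'\in I(d,v)$. For stages
this implies $v\le v'$ and $I(d',v')\subseteq I(d,v)$, so it is a partial
order. We apply Zorn's lemma.

The pair $(\ell^\dn,\ell)$ is a stage. Conditions (S1) and (S3) are clear.
Condition (S2) holds because (\ref{eq:bounds}) gives
$\ell^\dn\wedge T(a,b)\le\ell^\dn\wedge h\le\ell$.

Given a nonempty chain of stages $(d_k,v_k)$, let $d=\bigvee_kd_k$ and
$v=\bigvee_kv_k$. For each $k$, every $v_{k'}$ lies below
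$h\wedge(d_k\Rightarrow v_k)$. Hence $v\in I(d_k,v_k)$ and
$I(d,v)\subseteq I(d_k,v_k)$. Conditions (S1) and (S3) pass to the join.
For $a,b\in I(d,v)$ we have $\ell\vee T(a,b)\equiv_{d_k}v_k\equiv_{d_k}v$
for all $k$, which gives (S2). So the chain has an upper bound.

Now let $(d,v)$ be a maximal stage that supports $(e_0,e_1)$, and write $I$
for $I(d,v)$. For $b\in I$ and $i=0,1$, consider the monotone map
\[
a\ \longmapsto\ v\vee(e_i\wedge T(a,b)).
\]
It sends $I$ into $I$, by (\ref{eq:bounds}) and (\ref{eq:stage}). Let
$M_i(b)$ be its least fixed point in $I$. Each $M_i$ is antitone, so
$M_0\circ M_1$ is monotone and has a fixed point $a_0$. Put
$a_1=M_1(a_0)$, so that $a_i=M_i(a_{1-i})$ for both $i$. Define
\[
d'=d\vee e_0\vee e_1,\qquad\qquad v'=a_0\vee a_1\in I.
\]
Since $v\le a_i\le v\vee e_i$ and $e_0\wedge e_1=0$, we have
$v'\equiv_{e_i}a_i$. We show that $(d',v')$ is a stage. Maximality then
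gives $d'=d$, as required.

Condition (S1) follows from the bounds just noted. For (S2), let
$a,b\in I(d',v')\subseteq I$. Then
$\ell\vee T(a,b)\equiv_dv\equiv_dv'$. Moreover $a\equiv_{e_i}a_i$ and
$b\equiv_{e_{1-i}}a_{1-i}$. Using (\ref{eq:local}) in both directions, and
then (\ref{eq:stage}), we get
\[
\ell\vee T(a,b)\ \equiv_{e_i}\ \ell\vee T(a_i,a_{1-i})
 \ =\ v\vee T(a_i,a_{1-i})\ \equiv_{e_i}\ a_i\ \equiv_{e_i}\ v'.
\]
So the two sides agree on $d$, $e_0$ and $e_1$, and hence on $d'$.

For (S3), let $u\in I(d',v')$ and $\ell_p\vee O_p(u,s)\le s$. Then
$v'\le u$, by (S1) for $(d',v')$, and $v_p\le s$, by (S3) for $(d,v)$. Fix
$i$, and let $c$ be $a_i$ with its component at $p$ replaced by
$(a_i)_p\wedge s$. Then $v\le c\le a_i\le u$, so $c\in I$. Since
$u\equiv_{e_{1-i}}a_{1-i}$, (\ref{eq:local}) and (\ref{eq:pos}) give
\[
\bigl(e_i\wedge T(c,a_{1-i})\bigr)_p\le T(c,u)_p\le O_p(u,s)\le s.
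\]
By monotonicity we also have $v\vee(e_i\wedge T(c,a_{1-i}))\le a_i$. So $c$
is a pre-fixed point of the map whose least fixed point is $a_i$. Therefore
$a_i\le c$, that is, $(a_i)_p\le s$. This holds for both $i$, so
$v'_p\le s$.
\end{proof}

\subsection{Cut Admissibility with Certificates}

\begin{theorem}[Cut admissibility for \LC{} and \LCg]\label{thm:cut}
For every definition satisfying (Pos), cut is admissible in \LC{} and in
\LCg. In particular, both calculi are consistent.
\end{theorem}
\begin{proof}
Take $(d,v)$ from Lemma~\ref{lem:solve}. Give each proper $p$ the value
$v_p$, and give $\dn p$ the value $d_p$. By (S1), Lemma~\ref{lem:interval}
applies to every formula. Consequently:
\begin{quote}
($\ddagger$) A sequent that holds has a cut-free derivation. In the ground
case, each of its ground instances has one.
\end{quote}
Indeed, the point $((\X;\Gamma),\mathrm{id})$, or
$((\emptyset;\Gamma\delta),\delta)$ for a ground substitution $\delta$,
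lies in $\lo(F)$ for every $F\in\Gamma$. So it lies in
$\sem\Gamma\le\sem C\le\hi(C)$.

It remains to show, by induction on derivations, that every derivable
sequent holds. The core rules are sound. So is \Lr\dn, which is a cut
followed by a weakening.

\emph{Case \Rr{\mathrm{def}}.} For a clause with proper head $p\,\vec t$
and body $B$, we have $\sem B\le\vec t^{\,*}T(v,v)_p$. By (\ref{eq:stage}),
it follows that $\sem{\dn p\,\vec t\,}\wedge\sem B\le\sem{p\,\vec t\,}$.
Now apply $\rho^*$. The head of a basic clause has the value $1$.

\emph{Case \Lr\Delta.} Let $A=p\,\vec u$. The value of $p$ is at most
$\bigvee_k(\vec t_k)_!\sem{B_k}$. For basic $p$ this is the definition, and
for proper $p$ it follows from (\ref{eq:stage}) and (\ref{eq:bounds}).
Since $\vec u^{\,*}$ commutes with $j$, by (\ref{eq:nucleus}) it suffices to
show $(w,\theta)\in\sem C$ whenever $(w,\theta)\in\sem\Gamma$,
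$\vec u\theta=\vec t_k\rho$ and $(w,\rho)\in\sem{B_k}$. Let $\Z$ be the
variable context of $w$. Then $\Z;\Gamma\theta,B_k\rho\vdash C\theta$ is a
premise, and we evaluate it at the point $(w,\mathrm{id})$.

\emph{Case \Lr\mu.} Put $s=\sem{S\,\vec x}$. The first premise says that
$O_p(v,s)\le s$. By ($\ddagger$) this premise has a cut-free derivation, so
($\dagger$) and \Lr\mu{} give $\ell_p\le\lo(S\,\vec x)\le s$. By (S3) with
$u=v$, we get $v_p\le s$. The conclusion now follows from the second
premise.

\emph{Case \Rr\dn.} Put $(e_i)_p=\sem{S^i_p\,\vec x}$. The Layer premises
hold, so by ($\ddagger$) they have cut-free derivations. They are symmetric
in $S^0$ and $S^1$. Hence \Rr\dn{} gives
$(e_i)_p\le\hi(S^i_p\,\vec x)\le h^\dn_p$ for both $i$. The Layer premises
express the remaining conditions for $(d,v)$ to support $(e_0,e_1)$. So
$e_0\le d$, and the conclusion follows from the last premise.

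Consistency follows because no rule other than cut has the conclusion
$\cdot;\cdot\vdash\bot$.
\end{proof}

\subsection{Removing the Certificates}\label{sec:erase}

A cut-free derivation of a plain sequent can still mention $\dn$ inside an
invariant. We deal with this by the technique of cut
simulation~\cite{BBK09}.

\begin{lemma}[Simulation lemma]\label{lem:sim}
In \LD{} and in \LDg, a derivable sequent that has an inductive atom among
its assumptions has a cut-free derivation.
\end{lemma}
\begin{proof}
Here $\vdash_0$ refers to the calculus in question. Let the atom be
$p\,\vec t$, and let $E=\exists\vec x.\,p\,\vec x$. Induction on $F$ gives
$F\vdash_0F$.

First we show that cut is admissible when $\Gamma$ contains $E$ or an atom
of $p$. Suppose $\X;\Gamma\vdash_0F$ and $\X;\Gamma,F\vdash_0C$, and put
$J=\forall\X.(F\imp F)$. Then $\X;\Gamma,J\vdash_0C$, by \Lr\imp{} and
\Lr\forall. Since $J$ is closed and $\vdash_0J$, the term
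$\lambda\vec x.J$ is an invariant for $p$. So \Lr\mu{} replaces the
assumption $J$ by any atom of $p$. Using fresh eigenvariables, or all
ground arguments, \Lr\exists{} then replaces it by $E$. Contraction gives
$\X;\Gamma\vdash_0C$.

Next we show, by induction on a derivation of any $\X;\Gamma\vdash C$, that
$\X;\Gamma,E\vdash_0C$. Cuts are handled by the previous paragraph. Every
other rule except \Lr\mu{} lets us carry the closed formula $E$ along.
Consider \Lr\mu{} for a predicate $q$ with invariant $S$, and put
$S'=\lambda\vec y.\,E\imp S\,\vec y$. Induction on $F$ gives both
$E,F[S'/Q]\vdash_0F[S/Q]$ and $E,F[S/Q]\vdash_0F[S'/Q]$. The induction
hypothesis gives $E,O_q\,S\,\vec y\vdash_0S\,\vec y$. An admissible cut and
\Rr\imp{} then yield $O_q\,S'\,\vec y\vdash_0S'\,\vec y$. In the second
premise, \Lr\imp{} replaces $S$ by $S'$, because $E$ is available. So
\Lr\mu{} applies with the invariant $S'$.

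Finally, if $p\,\vec t\in\Gamma$, then $\Gamma\vdash_0E$, and an admissible
cut removes $E$.
\end{proof}

\begin{theorem}[Erasure]\label{thm:erase}
For every definition satisfying (Pos), a plain sequent derivable in \LC{}
(in \LCg) has a cut-free derivation in \LD{} (in \LDg).
\end{theorem}
\begin{proof}
Let $F^\circ$ be $F$ with each atom $\dn A$ replaced by $\top$. Suppose
that a sequent without set predicates has a cut-free derivation with
certificates. Then its image under $\circ$ is derivable without
certificates, possibly with cuts. This follows by induction on the
derivation. Instances of \Rr\dn, and axioms on $\dn A$, become \Rr\top, and
their premises are discarded. The rule \Lr\dn{} becomes a cut. The
certificate premise of \Rr{\mathrm{def}} is dropped, and an invariant $S$
becomes $S^\circ$. The premises that we keep contain no set predicates,
since invariants and the bodies in $\D$ contain none.

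By Theorem~\ref{thm:cut}, the given plain sequent has a cut-free derivation
with certificates. We use induction on that derivation. Its last rule is
neither \Lr\dn{} nor \Rr\dn. If it is \Lr\mu, the sequent has an inductive
assumption, so the previous paragraph and Lemma~\ref{lem:sim} give the
result. Otherwise all premises other than a certificate are plain. We apply
the induction hypothesis to them and drop the certificate.
\end{proof}

\begin{theorem}[Cut admissibility and consistency without certificates]
\label{thm:main}
Let $\D$ satisfy (Pos).
\begin{enumerate}
\item If $\D$ is ground certifiable, then cut is admissible in \LDg, and
both \LDg{} and \LD{} are consistent.
\item If $\D$ is uniformly certifiable, then cut is admissible in \LD.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case the hypothesis, with Lemma~\ref{lem:subst} and weakening,
supplies the missing premise of every instance of \Rr{\mathrm{def}}. So a
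derivation in \LDg{} or \LD{} becomes one in \LCg{} or \LC, respectively,
and Theorem~\ref{thm:erase} applies. In case (1), $\vdash\bot$ has no
cut-free derivation, so \LDg{} is consistent. By Lemma~\ref{lem:subst}, so
is \LD.
\end{proof}

By Proposition~\ref{prop:strat}, part (1) contains the cut admissibility
and consistency theorems of~\cite{GN25}. The predicate $\s{val}$ shows that
the extension is strict.

\section{Conclusion}\label{sec:concl}

We have replaced stratification by certificates derived within the logic.
Assuming only that induction acts on positive occurrences, the resulting
calculus admits cut, even in the presence of eigenvariables. The theorem of
Guermond and Nadathur is recovered as a case in which all ground
certificates are available.

Several of the ingredients have earlier sources. The guarded clause for
implication follows Aczel's rule for forming propositions in Frege
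structures~\cite{Acz80}. Generating a domain together with a function on it
is the idea behind induction-recursion~\cite{Dyb00} and the domain
predicates of Bove and Capretta~\cite{BC05}. In logic programming, truth
values prune dependencies in modular stratification~\cite{Ros94}, and
layers with two sides come from the theory of signed and order-consistent
programs~\cite{Fag94,LT94}. The rule \Lr\dn{} resembles the recovery
operators of non-transitive logics~\cite{BPS20}. Okada's method has been
applied to propositional linear logic with monotone fixed points; see
\cite{SGS26} and the work of De, Jafarrahmani and Saurin on which it
builds. Our contribution is the calculus that combines these ideas, and the
construction of its non-monotone solutions inside the intervals given by
cut-free derivability.

There are other ways to obtain more permissive definitions.
Schroeder-Heister~\cite{SH16} admits arbitrary clauses, without an
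induction rule, by restricting the axiom. Baelde and Nadathur~\cite{BN12}
prove strong normalization for natural deduction with monotone fixed points
and rewrite rules, under external conditions on the rewrite system. Van den
Eede and Denecker~\cite{VD26} give a classical calculus for non-monotone
inductive definitions. Their induction rule also acts only on positive
occurrences, and they restrict the form of cuts for stratified definitions.
We have not compared our form of \Lr\mu{} with the rule of~\cite{GN26}.

Our results have several limits. We prove that cut is admissible, and not
that a reduction procedure terminates. As always with \Lr\mu, a cut-free
derivation may keep lemmas inside its invariants. We do not claim that
certifiability is necessary for cut admissibility, or that ground
stratification implies uniform certifiability. Finally, we have not treated
co-induction, generic quantification or nominal abstraction, which would
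all be needed to bring certificates to the full logic of Abella.

\end{document}
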